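# Limits of Candidate Pruning for Multiple Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms such as WARMR and FARMER save work by discarding candidate queries that have an infrequent subquery. We ask how much more can be concluded from the supports of all proper subqueries. For item sets the answer is known: inclusion–exclusion gives the best possible bounds in polynomial time. We answer the question for the tree-like queries that FARMER builds from a bias with one mode per predicate. Such a query consists of branches that share only the key. The APRIORI bound is best possible on all databases exactly when there are at most two branches. With more branches, inclusion–exclusion is best possible exactly when at most one branch forks; otherwise a Bell inequality can prune further. Our main result is a sharp threshold. If the minimum support is at least 25%, inclusion–exclusion prunes every candidate whose support is forced to be zero. For any fixed lower minimum support, no sound polynomial time rule does so unless P = NP, even for one fixed bias. Unconditionally, a system of linear rules that does so has, in the worst case, size doubly exponential in the length of the query.

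## 1. Introduction

Since APRIORI (Agrawal et al., 1996), the search for frequent patterns has rested on one observation: a pattern is at most as frequent as each of its parts. For item sets, more can be deduced. Calders and Goethals (2002) showed that inclusion–exclusion turns the supports of the proper subsets of a candidate into lower and upper bounds on its support, and that these bounds cannot be improved.

WARMR (Dehaspe and De Raedt, 1997) and FARMER (Nijssen and Kok, 2001) carry the APRIORI observation over to queries on several tables. We ask whether a better pruning rule exists for the queries of FARMER, and what the best one is.

The answer for item sets does not carry over, because FARMER applies a mode only once to the same inputs and constants. It can ask whether a transaction has a male user, whether it has a user with a car, and whether it has a male user with a car. Its basic version cannot ask whether there is a male user and a possibly different user with a car (see query (12) of Nijssen and Kok). Two conditions on users are therefore not counted jointly, whereas a condition on users and a condition on products are. A Bell experiment has the same structure: two observers each choose one measurement, and only these pairs are observed together.

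We consider biases with one mode per predicate, in which every mode has an input, and rules that use only the supports of subqueries. We first give a formula for the set of supports that a candidate can still have. For *tree-like* queries, in which an atom has at most one input besides the key, we then obtain two results:

- We determine exactly for which queries the APRIORI bound is best possible, and for which queries inclusion–exclusion is.
- We consider the modest demand that a rule should at least prune the candidates whose support is forced to be zero. Inclusion–exclusion meets it if the minimum support is at least 1/4 of the transactions. For a fixed fraction below 1/4, no sound polynomial time rule meets it unless P = NP, and no small linear program meets it at all.

Time is measured in the length of the complete list of subquery supports. The hardness is therefore caused neither by missing counts nor by the large number of subqueries.

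Section 2 fixes the notions we use and discusses earlier work. Section 3 determines the range of a support. Section 4 compares this range with the known rules, and Section 5 proves the lower bounds. Section 6 lists some open questions.

## 2. Frequent Queries and Pruning

### 2.1 Queries

A *mode* marks each parameter of a predicate as an input (+), an output (−) or a constant (#). A set of modes is a *bias*. Following Nijssen and Kok (2001), a bias is *restricted* if no predicate has two modes. Throughout, the bias is restricted and every mode has at least one input.

We identify a query $key(X)\leftarrow Q$ with its set of atoms $Q$. We use two properties of the queries that FARMER builds from such a bias.

- **(Q1)** Every variable other than $X$ occurs at exactly one output position, and $X$ occurs at none. The atoms can be ordered so that every input is $X$ or an output of an earlier atom.
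- **(Q2)** No two atoms agree in predicate, input variables and constants.

A *subquery* of $Q$ is a subset that again satisfies (Q1). A database consists of a table for each predicate and a nonempty set $T$ of key values, the *transactions*. A transaction $t$ *satisfies* $S$ if some assignment with $X=t$ maps all atoms of $S$ to rows. Otherwise $t$ *fails* $S$. The number of transactions satisfying $S$ is $\sup(S)$. In particular, $\sup(\emptyset)=|T|$.

**Definition 1** *Call two atoms adjacent if they share a variable other than $X$. The connected components of a query are its* branches*. A query is* tree-like *if every atom has at most one input variable other than $X$.*

Branches are subqueries. In a tree-like query, the parent of an atom is the atom that outputs its non-key input, so each branch is a rooted tree. We call it *forked* if it has at least two leaves, and a *path* otherwise.

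**Example 1** In the following bias, both the users and the items of a transaction have properties:

$$\begin{aligned}&mode(1,tr\_user(+,-)),\quad mode(1,user\_prop(+,\#)),\\ &mode(1,tr\_item(+,-)),\quad mode(1,item\_prop(+,\#)),\quad mode(1,tr\_day(+,\#)).\end{aligned}$$

It allows the tree-like query

$$\begin{aligned}key(X)\leftarrow\ &tr\_user(X,U),\ user\_prop(U,male),\ user\_prop(U,car),\\ &tr\_item(X,V),\ item\_prop(V,cheap),\ item\_prop(V,fresh),\\ &tr\_day(X,sat).\end{aligned}$$

Each line is a branch. The first two are forked.

### 2.2 Pruning

When a level-wise search reaches a candidate whose proper subqueries are all frequent, it has counted all of them.

**Definition 2** *The* summary *of a nonempty query $Q$ in a database is the list of the supports of all proper subqueries of $Q$. By $\mathrm{lo}$ and $\mathrm{up}$ we denote the smallest and the largest support of $Q$ in any database with this summary.*

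The summary justifies pruning $Q$ exactly if $\mathrm{up}$ is below the minimum support. The APRIORI bound $\mathrm{up}_{AP}$ is the smallest number in the summary. Clearly $\mathrm{up}\le \mathrm{up}_{AP}$.

### 2.3 Earlier work

The closest work is that of Calders and Goethals (2002). Item sets are the queries in which every branch is a single atom, and for them our Theorem 5 is their completeness theorem. Our cells generalize their fractions, and the count in Theorem 8 adapts their observation that the deduced intervals halve with every item. Raïssi et al. (2008) found that such deduction breaks down for sequences, and recovered it by adding conjunctions of sequences to the language. The language of FARMER contains some conjunctions and lacks others.

Deduction is known to be hard when the supports of only *some* item sets are given (Calders, 2004; Tatti, 2006). Related hardness results concern correlation polytopes and bounds on the probability of a union (Pitowsky, 1991; Caprara et al., 2026; Kaski et al., 2026). For item sets, this hardness disappears when all proper subsets have been counted. We show that for queries it remains, with the largest gap that tree-like queries allow.

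That Bell inequalities are consistency conditions on frequencies is explained by Pitowsky (1991), and Abramsky (2013) relates them to the existence of universal relations. We use the inequality of Clauser and Horne (1974).

Finally, the support vectors of a tree-like query span a tensor product of order cones, an object studied by McCormack (2025). Products of the inequalities of the factors describe such a product if at most one factor is not simplicial. For two factors this condition is also necessary (Aubrun et al., 2021). Our Lemma 6 is an integer version of the sufficiency. These results concern the whole cone, whereas pruning concerns one coordinate of a vector that is already known to come from a database.

## 3. The Range of a Support

We first describe how one transaction can behave, and then how the behaviours of many transactions can be exchanged. In this section the query need not be tree-like.

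### 3.1 Profiles

The *profile* of a transaction is the set of subqueries of $Q$ that it satisfies.

**Lemma 3** *A set $D$ of subqueries of $Q$ is a profile if and only if*

*(a) $D$ contains $\emptyset$ and all subqueries of its members, and*

*(b) $D$ contains every subquery all of whose branches are in $D$.*

*Every nonempty finite list of such sets is the list of profiles of a database.*

**Proof** The conditions are necessary, since branches share no variable but $X$.

For each set $D$ in the list, take a new transaction $t$. For each $C\in D$ with exactly one branch, insert a copy of $C$: every atom becomes a row, with $X$ replaced by $t$ and every other variable $Y$ by a new value $(t,C,Y)$. Then $t$ satisfies every member of $D$, because it satisfies all its branches.

Conversely, let $S$ be a subquery with one branch, and take an assignment that satisfies $S$ for $t$. We show, in the order given by (Q1), that each atom of $S$ is mapped to a copy of itself that was made for $t$. By induction, its inputs are mapped to copies of themselves made for $t$. There is at least one input, so the row to which the atom is mapped was made for $t$. The predicate has only one mode, so this row was made from an atom with the same inputs and constants. By (Q2), that is the atom itself.

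Adjacent atoms are mapped into the same copy. Hence $S\subseteq C$ for some $C\in D$, and $S\in D$ by (a). For subqueries with several branches, we apply this to each branch and use (b). ■

Let $Q_1,\dots,Q_r$ be the branches of $Q$. The lemma has three consequences that we use without further mention.

- The profiles of the branches can be chosen independently.
- The set of all proper subqueries of a branch is a profile of that branch.
- If $Q$ is tree-like, every nonempty subquery of a branch is connected. The profiles of a branch are then described by (a) alone.

### 3.2 Cells

For $J\subseteq[r]=\{1,\dots,r\}$, *cell* $J$ consists of the transactions that fail $Q_i$ exactly for $i\in J$. Let $x=(x_i)_{i\in J}$, where $x_i$ is a proper subquery of $Q_i$. By $c_J(x)$ we denote the number of transactions in cell $J$ that satisfy every $x_i$. For $J=\emptyset$ there is one such number, namely $\sup(Q)$.

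Write $[S]$ for the indicator that a transaction satisfies $S$. Expanding $\prod_{i\in J}([x_i]-[Q_i])\prod_{i\notin J}[Q_i]$ and summing over the transactions gives

$$c_J(x)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\sup\Big(\bigcup_{i\in I}x_i\cup\bigcup_{i\notin I}Q_i\Big).\tag{1}$$

The term for $I=\emptyset$ is $(-1)^{|J|}\sup(Q)$. All other terms are known from the summary. In the other direction, with $J(S)=\{i: Q_i\not\subseteq S\}$,

$$\sup(S)=\sum_{J\subseteq J(S)}c_J\big((S\cap Q_i)_{i\in J}\big).\tag{2}$$

**Definition 4** *A* near miss *is a transaction in a cell $J$ that satisfies all proper subqueries of $Q_i$, for every $i\in J$. The* slack *$\sigma_J$ is the largest number of near misses in any list of profiles of cell $J$ that yields the counts $c_J$.*

Every transaction in cell $\emptyset$ is a near miss by this definition.

**Theorem 5** *The supports of $Q$ in the databases with a given summary are exactly the integers from $\mathrm{lo}$ to $\mathrm{up}$. Computed in any one of these databases,*

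$$\mathrm{lo}=\sup(Q)-\min_{|J|\text{ even}}\sigma_J,\qquad \mathrm{up}=\sup(Q)+\min_{|J|\text{ odd}}\sigma_J .$$

**Proof** Suppose a second database has the same summary and gives $Q$ support $\sup(Q)+\delta$. By (1), its counts are $c_J(x)+(-1)^{|J|}\delta$. Conversely, suppose a database has these counts. By (2), the support of $S$ changes by $\delta\sum_{J\subseteq J(S)}(-1)^{|J|}$, which is $\delta$ for $S=Q$ and 0 otherwise. By Lemma 3 the cells can be filled independently, so it remains to see which shifts each cell allows.

A near miss contributes 1 to every count of its cell. For an integer $d\ge0$, the counts $c_J+d$ can therefore always be obtained. If $d\le\sigma_J$, we obtain $c_J-d$ by removing $d$ near misses from a suitable list. If $c_J-d$ can be obtained, adding $d$ near misses shows that $d\le\sigma_J$.

A positive $\delta$ lowers the counts of the odd cells, and a negative $\delta$ lowers those of the even cells. This gives the two formulas. ■

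Let $m_J=\min_x c_J(x)$, so that $\sigma_J\le m_J$. We call

$$\mathrm{lo}_{IE}=\sup(Q)-\min_{|J|\text{ even}}m_J,\qquad \mathrm{up}_{IE}=\sup(Q)+\min_{|J|\text{ odd}}m_J$$

the *inclusion–exclusion bounds*. They express that the sums in (1) are not negative. The unknown $\sup(Q)$ cancels in both formulas, and there are as many pairs $(J,x)$ as subqueries. Both bounds can thus be computed from the summary in polynomial time.

The APRIORI bound uses only the cells with $|J|=1$:

$$\mathrm{up}_{AP}=\sup(Q)+\min_{i}m_{\{i\}}.\tag{3}$$

Indeed, every proper subquery is contained in a proper subquery that differs from $Q$ in one branch only.

## 4. APRIORI vs Inclusion–Exclusion

From here on $Q$ is tree-like. We proceed in three steps:

1. We show that $\sigma_J=m_J$ if $J$ contains at most one forked branch.
2. We show that two forked branches can make $\sigma_J$ smaller, and classify the queries for which the known rules are best possible.
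3. We bound the error of inclusion–exclusion for all other queries.

### 4.1 When the known rules are best possible

**Lemma 6** *If $Q$ is tree-like and at most one $Q_i$ with $i\in J$ is forked, then $\sigma_J=m_J$.*

**Proof** For $J=\emptyset$ both numbers equal $\sup(Q)$. Otherwise, choose $j\in J$ such that all other branches in $J$ are paths. A path has a largest proper subquery. Let $W$ be the set of transactions in cell $J$ that satisfy this subquery for every $i\in J\setminus\{j\}$. The members of $W$ have the same profile in every branch other than $Q_j$.

For a proper subquery $x$ of $Q_j$, let $g(x)$ members of $W$ satisfy $x$. This is one of the counts $c_J$, so $g(x)\ge m_J$. Number the members of $W$, and replace the profile in $Q_j$ of member $\ell$ by $\{x: g(x)\ge\ell\}$. This set satisfies condition (a) of Lemma 3. Each $x$ is still satisfied by $g(x)$ members, so $c_J$ is unchanged. The first $m_J$ members are now near misses. ■

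**Theorem 7** *Let $Q$ be a tree-like query with $r$ branches, of which $f$ are forked.*

1. *$\mathrm{up}=\mathrm{up}_{AP}$ for all databases if and only if $r\le2$.*
2. *$\mathrm{up}=\mathrm{up}_{IE}$ for all databases if and only if $r\le 2$ or $f\le1$.*
3. *$\mathrm{lo}=\mathrm{lo}_{IE}$ for all databases if and only if $f\le1$.*

Before the proof, we give a small database on which inclusion–exclusion falls short.

**Example 2** Take the query of Example 1 and the following transactions. Each set lists the properties of one user or one item.

| transaction | users | items | day |
|---|---|---|---|
| 1 | {male}, {car} | {cheap, fresh} | sat |
| 2 | {male, car} | {cheap}, {fresh} | sat |
| 3 | {male, car} | {cheap, fresh} | mon |
| 4 | {car} | {cheap}, {fresh} | mon |
| 5 | {male}, {car} | {fresh} | mon |
| 6 | {male} | {cheap} | mon |

Here $\mathrm{up}_{AP}=\mathrm{up}_{IE}=1$. The proof below shows that $\mathrm{up}=0$.

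**Proof** If $r\le2$, every odd $J$ has one element. Theorem 5, Lemma 6 and (3) then give $\mathrm{up}=\mathrm{up}_{IE}=\mathrm{up}_{AP}$. If $f\le1$, Lemma 6 applies to every $J$. This proves that the conditions are sufficient.

Let $r\ge3$, and take a database consisting of one near miss in each cell $\{i\}$. Then $\mathrm{up}_{AP}=1$. Cell $\{1,2,3\}$ is empty, so $\mathrm{up}=0$. This completes part 1.

Now let $Q_1$ and $Q_2$ be forked. By removing a leaf, we obtain two different maximal proper subqueries $x_1,x_2$ of $Q_1$, and likewise $y_1,y_2$ of $Q_2$. Put $J_0=\{1,2,3\}$ for part 2, where $r\ge3$, and $J_0=\{1,2\}$ for part 3. Place one near miss in every other cell of the same parity as $J_0$. In cell $J_0$ place three transactions, which differ from a near miss only as follows:

- the first fails $x_1$;
- the second fails $y_1$;
- the third fails $x_2$ and $y_2$.

Every pair of proper subqueries of $Q_1$ and $Q_2$ is satisfied by one of the first two, except $(x_1,y_1)$, which is satisfied by the third. Hence $m_{J_0}\ge1$.

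Let $\alpha_i$ and $\beta_j$ indicate that a transaction fails $x_i$ and $y_j$, respectively, and put

$$H=\alpha_1+\beta_1+\alpha_2\beta_2-\alpha_1\beta_1-\alpha_1\beta_2-\alpha_2\beta_1 .$$

For $(\beta_1,\beta_2)=(0,0),(1,0),(0,1),(1,1)$, the value of $H$ is $\alpha_1$, $1-\alpha_2$, $\alpha_2$, $1-\alpha_1$, respectively. So $H\le1$, which is the Clauser–Horne inequality. A near miss has $H=0$.

Each term of $H$ has at most one factor per branch. The sum of $H$ over the cell is therefore determined by $c_{J_0}$, and

$$\sigma_{J_0}\le\sum_{t\text{ in cell }J_0}\big(1-H(t)\big).\tag{4}$$

Our three transactions all have $H=1$, so $\sigma_{J_0}=0$. For part 2 this gives $\mathrm{up}=0$ and $\mathrm{up}_{IE}=1$. For part 3 it gives $\mathrm{lo}=1$ and $\mathrm{lo}_{IE}=0$. ■

Inequality (4) holds in every database, so together with Theorem 5 it is an additional pruning rule. The supermarket bias of Nijssen and Kok does not need it, as only users have properties there. It becomes useful once products have properties too.

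### 4.2 The error of inclusion–exclusion

**Theorem 8** *If $Q$ is tree-like and $\mathrm{up}_{IE}>\mathrm{up}$, then*

$$\mathrm{up}_{IE}-\mathrm{up}<\tfrac14\,(|T|-\mathrm{up}).$$

**Proof** By Theorem 7 we have $r\ge3$, so there are at least four odd cells. Take a database with the given summary in which $\sup(Q)=\mathrm{up}$, and put $d=\mathrm{up}_{IE}-\mathrm{up}>0$. Every odd cell has $m_J\ge d$, and hence at least $d$ transactions.

Some odd cell has $\sigma_J=0$. If it had only $d$ transactions, $m_J\ge d$ would make all of them near misses. So the odd cells together contain more than $4d$ transactions, and all of these fail $Q$. ■

We now fix a fraction $\tau>0$, and call $Q$ frequent if $\sup(Q)\ge\tau|T|$.

**Definition 9** *A* pruning rule *receives a query and its summary, and decides whether to prune. It is* sound *if it never prunes when $\mathrm{up}\ge\tau|T|$. It is* adequate *if it is sound and always prunes when $\mathrm{up}=0$.*

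Nothing is required when $0<\mathrm{up}<\tau|T|$, or for lists of numbers that do not come from a database. By Theorem 8, $\mathrm{up}=0$ implies $\mathrm{up}_{IE}<|T|/4$. This proves:

**Corollary 10** *For $\tau\ge1/4$, pruning whenever $\mathrm{up}_{IE}<|T|/4$ is an adequate polynomial time rule for tree-like queries.*

## 5. Pruning below One Quarter

We now show that the constant in Corollary 10 cannot be lowered, even for the bias of Example 1.

The obstacle is that the summary is complete. The number of maximal proper subqueries is at most logarithmic in its length, so a hard instance has to be stored in the much wider middle levels. But a transaction that fails a subquery also fails all larger ones, and their supports must not reveal the solution. We therefore use two layers. The middle level stores copies of a hard matrix problem. The levels above it have counts that do not depend on the matrix, but that can be produced in two very different ways.

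### 5.1 Storing a matrix in a summary

For $A,B\subseteq[n]$, the *rectangle* $(A,B)$ is the matrix with ones on $A\times B$ and zeros elsewhere. Let $M$ be a nonnegative integer $n\times n$ matrix, and let $\mu$ be a positive integer. A *realization* of $(M,\mu)$ is a list of pairs $(A,B)$ such that

- the rectangles sum to $M$, and
- every index lies in exactly $\mu$ of the sets $A$ and in exactly $\mu$ of the sets $B$.

Let $\nu(M,\mu)$ be the least length of a realization. If $M$ is a sum of $\rho$ rectangles that use each row and each column at most $\mu$ times, then

$$\nu(M,\mu)\le\rho+2\mu,\tag{5}$$

because $\mu$ pairs $(A,\emptyset)$ and $\mu$ pairs $(\emptyset,B)$ can supply the missing occurrences.

**The query.** Let $L,k\ge4$ and $h=\lfloor k/2\rfloor$, with $n\le\binom kh$. Take disjoint sets $\Gamma_1,\dots,\Gamma_L$ of $k$ properties each. The query $Q^{(k)}$ has three branches:

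- $Q_1$ asks for a user with all $Lk$ properties;
- $Q_2$ asks for an item with all $Lk$ properties;
- $Q_3$ is $tr\_day(X,sat)$.

It has $2Lk+3$ atoms and $2(2^{Lk}+1)^2$ subqueries.

For each $c\in[L]$, choose distinct subsets $Y_{c,1},\dots,Y_{c,n}$ of $\Gamma_c$ of size $h$. Consider the subquery of $Q_1$ or $Q_2$ that omits exactly the properties in a set $Y$. We say that it has *kind* $c$ if $Y\subseteq\Gamma_c$ and $0<|Y|<h$, and *kind* $(c,i)$ if $Y=Y_{c,i}$.

**The database.** We describe a transaction of cell $\{1,2,3\}$ by a triple $(C,A,B)$, where $C\subseteq[L]$, and $A=B=\emptyset$ unless $|C|=1$. Among the proper subqueries of $Q_1$ and $Q_2$, it fails exactly the following:

- in both branches, those of kind $c$ with $c\in C$;
- if $C=\{c\}$, also those of kind $(c,i)$ with $i\in A$ in $Q_1$, and those of kind $(c,j)$ with $j\in B$ in $Q_2$.

Every subquery that contains a failed one is failed too, so these are profiles.

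Let $w\ge\nu=\nu(M,\mu)$ be an integer. Let $w_2$ be the largest multiple of $2^L$ with $w_2\le w-\nu$, and put $w_1=w-w_2\ge\nu$. We fill cell $\{1,2,3\}$ with:

1. $w_1$ transactions with $C=[L]$;
2. for each $c$, $w_1$ transactions with $C=\{c\}$, whose pairs $(A,B)$ form a shortest realization of $(M,\mu)$, padded with empty pairs;
3. for each $C\subseteq[L]$, $4w_2/2^L$ transactions $(C,\emptyset,\emptyset)$;
4. $(L-3)w_2$ further transactions with $C=\emptyset$.

These are $(L+1)w$ transactions. A subquery of kind $c$ is failed by $2w$ of them, one of kind $(c,i)$ by $\mu$, and any other proper subquery of a branch by none. For $c'\ne c$, the numbers that fail both a subquery of $Q_1$ (row) and a subquery of $Q_2$ (column) are:

| | kind $c$ | kind $c'$ | kind $(c,j)$ | kind $(c',j)$ |
|---|---|---|---|---|
| kind $c$ | $2w$ | $w$ | $\mu$ | $0$ |
| kind $(c,i)$ | $\mu$ | $0$ | $M_{ij}$ | $0$ |

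Together with the size of the cell, these failure counts determine $c_{\{1,2,3\}}$, and they are determined by it.

**Lemma 11** *The slack $\sigma$ of this cell is at least $(L-3)(w-\nu-2^L)$. If $w=\nu$, then $\sigma=0$.*

**Proof** The transactions with $C=\emptyset$ are near misses, and $w_2>w-\nu-2^L$. This gives the first claim.

Let $w=\nu$, and take an arbitrary list of profiles with the same counts. A subquery of kind $c$ in $Q_1$ and one of kind $c$ in $Q_2$ are each failed by $2w$ transactions, and $2w$ transactions fail both. Hence all subqueries of kind $c$, in either branch, are failed by one and the same set $\Lambda_c$ of transactions.

Suppose that a transaction fails a subquery of kind $(c,i)$. It also fails the larger subqueries, and as $h\ge2$, one of these has kind $c$. So it lies in $\Lambda_c$. By the zeros in the table, it lies in no other $\Lambda_{c'}$.

Fix $c$. For each transaction, let $A$ be the set of $i$ for which it fails kind $(c,i)$ in $Q_1$, and define $B$ likewise for $Q_2$. The pairs other than $(\emptyset,\emptyset)$ form a realization of $(M,\mu)$. Therefore at least $\nu=w$ transactions lie in $\Lambda_c$ and in no other $\Lambda_{c'}$.

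Over all $c$, this accounts for $Lw$ transactions. Another $w$ lie in $\Lambda_1\cap\Lambda_2$. So all $(L+1)w$ transactions lie in some $\Lambda_c$, and none is a near miss. ■

We complete the database with $(L+1)w$ near misses in each of the cells $\{1\}$, $\{2\}$ and $\{3\}$. Then $|T|=4(L+1)w$, and $\mathrm{up}=\sigma$ by Theorem 5. Every proper subquery has support at least $|T|/4$, so for $\tau<1/4$ a level-wise search does reach this candidate.

By (2), the summary is a linear function $\Sigma(M,\mu,w)$ of $M$, $\mu$ and $w$. It can be written down without knowing $\nu$ or any realization. We also use this linear function for real arguments.

Given $0<\tau<1/4$, we now fix $L\ge4$ and $\gamma>0$ with $(L-3)(1-\gamma)\ge4(L+1)\tau$. For $w\ge\nu$, the list $\Sigma(M,\mu,w)$ is the summary of a database, and Lemma 11 gives

$$\nu+2^L\le\gamma w\ \Rightarrow\ \mathrm{up}\ge\tau|T|,\qquad\qquad w=\nu\ \Rightarrow\ \mathrm{up}=0.\tag{6}$$

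### 5.2 Polynomial time rules

We use a theorem of Zuckerman (2007): for every $\eta>0$, it is NP-hard to distinguish graphs on $n$ vertices with chromatic number $\chi\le n^{\eta}$ from those with $\chi\ge n^{1-\eta}$. The idea of turning colour classes into rectangles that cover a diagonal goes back to Orlin (1977). We spread each class over the lines of an affine plane, so that the entries outside the diagonal are cheap to correct.

**Theorem 12** *Let $0<\tau<1/4$. Unless P = NP, no adequate pruning rule for the bias of Example 1 runs in time polynomial in the length of the summary.*

**Proof** Let $G$ be a graph on $n$ vertices, with $n$ large. Choose a prime $q\ge\sqrt n$ with $q=O(\sqrt n)$, and identify the vertices with distinct points of $\mathbb F_q^2$. This plane has $q^2+q$ lines. Each point lies on $q+1$ of them, and two distinct points lie on exactly one. Put $\mu=n+q+1$ and

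$$M_{uv}=\begin{cases}q+1&\text{if }u=v,\\ 0&\text{if $u$ and $v$ are adjacent},\\ 1&\text{otherwise.}\end{cases}$$

We claim that

$$\frac{(\chi-1)(q+1)}{\ln n}\ \le\ \nu(M,\mu)\ \le\ \chi(q^2+q)+n+2\mu.\tag{7}$$

For the upper bound, take a colouring with $\chi$ colours. For each colour class $Z$ and each line $\ell$, take the rectangle $(Z\cap\ell,Z\cap\ell)$. These produce the diagonal and the entries for pairs of equal colour. For each vertex $u$, add the rectangle $(\{u\},B_u)$, where $B_u$ consists of the non-neighbours of $u$ that have another colour. The sum is now $M$, and no row or column is used more than $\mu$ times, so (5) applies.

For the lower bound, take a realization of length $\nu$. Each set $A\cap B$ is independent in $G$, and each vertex lies in $q+1$ of these sets. Given any set of vertices, some $A\cap B$ therefore covers at least a fraction $(q+1)/\nu$ of it. Choosing greedily, we cover $G$ with at most $1+\nu\ln n/(q+1)$ independent sets. This proves (7).

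Take the least $k\ge4$ with $\binom{k}{\lfloor k/2\rfloor}\ge n$. Then $k=O(\log n)$, so $Q^{(k)}$ has $n^{O(L)}$ subqueries. Suppose an adequate polynomial time rule exists. We run it on $\Sigma(M,\mu,w)$ for every integer $w$ with

$$n^{5/4}\le w\le n(q^2+q)+n+2\mu,$$

and stop any run that exceeds the time bound of the rule. This takes polynomial time.

- If $\chi\le n^{1/8}$, then $\nu=O(n^{9/8})$ by (7). The first case of (6) applies to every $w$ in the range, so no run prunes.
- If $\chi\ge n^{7/8}$, then $\nu$ lies in the range by (7). By the second case of (6), the run with $w=\nu$ prunes.

We have distinguished the two cases of Zuckerman's theorem for $\eta=1/8$, so P = NP. ■

Calders and Goethals call a support *derivable* if $\mathrm{lo}=\mathrm{up}$. Recognizing this is already hard for two branches.

**Corollary 13** *Let $0<\varepsilon<1/2$. Unless P = NP, no polynomial time algorithm distinguishes summaries with $\mathrm{lo}=\mathrm{up}=|T|/2$ from summaries with $\mathrm{lo}\le\varepsilon|T|$, even for tree-like queries with two branches.*

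**Proof** Take $\tau=1/4-\varepsilon/2$ and remove $Q_3$. The cell of Lemma 11 becomes the even cell $\{1,2\}$, with the same slack $\sigma$. Replace the other transactions by $(L+1)w$ transactions that satisfy the query. By Theorem 5, $\mathrm{up}=|T|/2$ and $\mathrm{lo}=|T|/2-\sigma$. In the two cases of (6) we now have $\sigma\ge2\tau|T|$ and $\sigma=0$, respectively. The proof of Theorem 12 then applies unchanged. ■

### 5.3 Linear rules

The APRIORI rule, inclusion–exclusion and (4) are all linear in the supports. For such rules no complexity assumption is needed.

A *linear system* for $Q$ consists of linear equations and inequalities in variables $z_S$, one for each subquery $S$, and in any number of auxiliary variables. For every database, it must have a solution with $z_S=\sup(S)/|T|$. It prunes if it has no solution with $z_Q\ge\tau$ in which the other $z_S$ are the relative supports given by the summary. Such a rule is always sound.

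We use the following theorem of Braun et al. (2015). For $I\subseteq[n]$, let

$$F_I(M)=2\sum_{i\in I}M_{ii}-\sum_{i,j\in I}M_{ij}.$$

Fix $P\ge1$. Suppose a polyhedron $K$ of $n\times n$ matrices contains all rectangles $(A,A)$ and satisfies $F_I\le P$ for all $I$. Then every linear description of $K$, even one with auxiliary variables, has $2^{\Omega(n)}$ inequalities.

**Theorem 14** *Let $0<\tau<1/4$, and fix $L$ as above. Every adequate linear system for the query $Q^{(k)}$, which has $2Lk+3$ atoms, has $2^{\Omega(2^k/\sqrt k)}$ inequalities.*

**Proof** Fix an integer $P>3/\gamma$, and put $n=\lfloor\binom kh/P\rfloor=\Theta(2^k/\sqrt k)$. For a real $n\times n$ matrix $M$, let $\hat M$ be the block diagonal matrix with $P$ blocks equal to $M/P^2$. Its order is at most $\binom kh$, so Section 5.1 applies. Given an adequate system with $m$ inequalities, let

$$K=\{M\ge0:\ \text{the system does not prune }\Sigma(\hat M,1/P,1)\}.$$

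This polyhedron has a description with $m+n^2+1$ inequalities. We check the two conditions of the quoted theorem.

First, let $M$ be a rectangle, and let $w=P^2s$ for a large integer $s$. The matrix $w\hat M$ is a sum of $Ps$ rectangles that use each row and column at most $s$ times. By (5), $\nu(w\hat M,w/P)\le3w/P$, so the first case of (6) applies. The summary $\Sigma(w\hat M,w/P,w)$ has the same relative supports as $\Sigma(\hat M,1/P,1)$, and hence $M\in K$. In particular, $K$ contains 0 and all matrices with a single one. It is therefore full-dimensional, and its rational points are dense in it.

Second, suppose that $F_I(M)>P$ for some $M\in K$, which we may take to be rational. On a rectangle $(A,B)$ with $e=|I\cap A\cap B|$, the value of $F_I$ is

$$2e-|I\cap A|\,|I\cap B|\le 2e-e^2\le1 .$$

So if $\rho$ is the least total weight of a nonnegative combination of rectangles equal to $M$, then $\rho>P$.

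A *fractional realization* is defined like a realization, but with nonnegative real weights on the pairs. For $0\le\xi\le P/\rho$, let $\varphi(\xi)$ be the least total weight of a fractional realization of $(\xi\hat M,1/P)$. One exists: each block can be produced with weight $\xi\rho/P^2\le1/P$, and pairs with one empty side supply the rest. As the value of a parametric linear program, $\varphi$ is continuous and piecewise linear with rational coefficients.

We have $\varphi(0)\le2/P<1$. A nonzero rectangle with positive weight lies within one block, so $\varphi(P/\rho)\ge P\cdot(1/P)=1$. Hence $\varphi(\xi)=1$ for some rational $\xi\le P/\rho<1$.

Multiply an optimal rational solution by a positive integer $w$ that clears its denominators. This gives a realization of $(w\xi\hat M,w/P)$ of length $w$, and by optimality there is no shorter one. By the second case of (6), the system prunes the corresponding summary, so $\xi M\notin K$. But $K$ is convex and contains $0$ and $M$. This is a contradiction.

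Both conditions hold, so $m+n^2+1=2^{\Omega(n)}$. ■

## 6. Conclusions and further work

For tree-like queries under a restricted bias, we have determined what the supports of subqueries say about a candidate. With at most two branches, the APRIORI bound is already best possible. With at most one forked branch, inclusion–exclusion is, just as for item sets. In all other cases stronger rules exist. Inclusion–exclusion nevertheless overestimates the best upper bound by less than a quarter of the transactions, and unless P = NP, no polynomial time upper bound guarantees a smaller constant.

Three questions remain open:

- **Queries that are not tree-like.** Theorem 5 holds for atoms with several non-key inputs, but the proof of Lemma 6 does not. We do not know which constant replaces 1/4 for them.
- **Counts of other queries.** We used only subqueries, as is usual for item sets. Other counts cannot help on the databases of Section 5, where every query with positive support is a subquery of the candidate. They may help for the queries where Theorem 7 shows the known rules to be best possible.
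- **Real data.** Our results concern the worst case. We have not measured how often rule (4) prunes a candidate that inclusion–exclusion keeps.

## References

S. Abramsky. Relational databases and Bell's theorem. In *In Search of Elegance in the Theory and Practice of Computation*, volume 8000 of *Lecture Notes in Computer Science*. Springer, 2013.

R. Agrawal, H. Mannila, R. Srikant, H. Toivonen, and A.I. Verkamo. Fast discovery of association rules. In *Advances in Knowledge Discovery and Data Mining*, pages 307–328. AAAI/MIT Press, 1996.

G. Aubrun, L. Lami, C. Palazuelos, and M. Plávala. Entangleability of cones. *Geometric and Functional Analysis*, 31:181–205, 2021.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3):756–772, 2015.

T. Calders. Computational complexity of itemset frequency satisfiability. In *Proceedings of the 23rd ACM Symposium on Principles of Database Systems*, 2004.

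T. Calders and B. Goethals. Mining all non-derivable frequent itemsets. In *Proceedings of PKDD*, 2002. arXiv:cs/0206004.

A. Caprara, F. Furini, C. Gentile, L. Liberti, and A. Lodi. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896, 2026.

J.F. Clauser and M.A. Horne. Experimental consequences of objective local theories. *Physical Review D*, 10:526–535, 1974.

L. Dehaspe and L. De Raedt. Mining association rules in multiple relations. In *Proceedings of the 7th International Workshop on Inductive Logic Programming*, pages 125–132, 1997.

P. Kaski, H. Mannila, and C.K. Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.

A. McCormack. The nondecreasing rank. arXiv:2509.00265, 2025.

S. Nijssen and J. Kok. Faster association rules for multiple relations. Manuscript, 2001. A shorter version is in *Proceedings of IJCAI'01*, pages 891–896.

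J. Orlin. Contentment in graph theory: Covering graphs with cliques. *Indagationes Mathematicae (Proceedings)*, 80(5):406–424, 1977.

I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50:395–414, 1991.

C. Raïssi, T. Calders, and P. Poncelet. Mining conjunctive sequential patterns. *Data Mining and Knowledge Discovery*, 17(1):77–93, 2008.

N. Tatti. Computational complexity of queries based on itemsets. *Information Processing Letters*, 98(5):183–187, 2006.

D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
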